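# Stable Z-Complementarity Problems over an Orthant Times a Symmetric Cone: Polynomial for One Second-Order Cone, PPAD-Complete for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian reduced every feasible linear complementarity problem with a Z-matrix to one linear program. We determine how much of this tractability survives when the orthant is multiplied by a fixed symmetric cone $C$ and the matrix is replaced by a positive stable Z-transformation. Solutions are sought to a tolerance given in binary. If $C$ is a product of half-lines and at most one second-order cone, polynomially many of the same linear programs suffice. For every other symmetric cone the problem is PPAD-complete. Two second-order cones in $R^3$, or one $3\times3$ semidefinite block, are thus enough for hardness. Without stability, one second-order cone makes it NP-hard to decide whether a feasible problem has a solution.

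---

Let $C$ be a self-dual cone in a Euclidean space $V$, and let $\Omega=R^n_+\times C$. Given a linear transformation $M$ of $R^n\times V$ and a vector $q$, we seek an $x$ with

$$x\in\Omega,\qquad Mx+q\in\Omega,\qquad \langle x,Mx+q\rangle=0. \tag{1}$$

Following Gowda and Tao [10], we call $M$ a *Z-transformation* if $\langle Mx,y\rangle\le0$ for all orthogonal $x,y\in\Omega$. We call it a *K-transformation* if it is also positive stable, that is, if its eigenvalues have positive real parts. On the orthant these are the Z-matrices and K-matrices. For Z-matrices Chandrasekaran [3] gave an efficient algorithm, and Mangasarian [12] proved that every feasible problem is solved by the linear program

$$\text{minimize } p^Tz\quad\text{subject to}\quad Mz+q\ge0,\ z\ge0, \tag{2}$$

with any $p>0$. For a K-matrix the solution exists for every $q$, is unique, and is the least feasible point [6], [12, Theorem 3]; see also [5]. Gowda and Tao [10] carried much of the theory of these matrices over to cones, including the existence of solutions for K-transformations on symmetric cones. Uniqueness is known to fail for Lyapunov transformations on the semidefinite cone [9]. We know of no published result on the complexity of (1) for general K-transformations.

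This paper finds exactly which symmetric cones can be adjoined to the orthant without making the problem PPAD-hard. Two second-order cones, or one matrix cone of order at least three, make it PPAD-complete (Theorem 1), although only six variables need lie outside the orthant. One second-order cone of any dimension can be handled by polynomially many programs (2) (Theorem 2). Stability is essential for that extension (Theorem 3). Finally, three copies of any suitably described self-dual cone other than an orthant give a hard problem (Theorem 4).

Recall [8] that a symmetric cone is a product of factors of three kinds: half-lines, second-order cones of dimension at least three, and cones of positive semidefinite Hermitian matrices of order at least three. We use their usual coordinates and inner products. We write $S^k_+$ for the real positive semidefinite matrices of order $k$, $\Pi$ for the projection on the cone under discussion, and $r_+$ for $\max\{r,0\}$. Solutions of (1) may be irrational, so we ask for an *$\varepsilon$-solution*, meaning a rational $x$ with

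$$\|x-\Pi(x-Mx-q)\|\le\varepsilon. \tag{3}$$

The left side, called the residual, vanishes exactly at the solutions of (1). Except in Theorem 4, the data $M$, $q$ and $\varepsilon\in(0,1)$ are rational and written in binary. The dimension $n$ is part of the input.

**THEOREM 1:** Let $C$ be a fixed symmetric cone having at least two second-order factors or a matrix factor of order at least three. Then finding an $\varepsilon$-solution of (1) for a K-transformation $M$ is PPAD-complete. It remains so when $M=I-\Phi$, where $\Phi\Omega\subset\Omega$ and $\Phi$ has spectral radius at most $1/2$.

We first isolate the property of $C$ that causes hardness. For $N\ge1$, an *$N$-amplifier* for $C$ consists of $u_0,u_1,u_2,v\in C$, of $a,g_1,g_2\in V$, and of numbers $\gamma_0,\gamma_1,\gamma_2$, subject to two requirements. The first is

$$v\pm g_i\in C\quad(i=1,2),\qquad \langle v,u_j\rangle\le 1/N\quad(j=0,1,2). \tag{4}$$

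For the second, take any $r\in R$ and $t_1,t_2\in[0,\,2+Nr_+]$, and put

$$X=\Pi(a+r_+u_0+t_1u_1+t_2u_2),\qquad \sigma_i=\langle g_i,X\rangle-\gamma_i. \tag{5}$$

We require that

$$|\langle v,X\rangle-\gamma_0-r|\le\tfrac12\,(1+|\sigma_1|+|\sigma_2|+r_+) \tag{6}$$

imply

$$|r|\le 1/N,\qquad \sigma_i\le0\ \text{ if } t_i\le\tfrac14,\qquad \sigma_i\ge1\ \text{ if } t_i\ge\tfrac34 . \tag{7}$$

By (4), feedback through $C$ will add almost nothing to a spectral radius. By (7), the projection nevertheless transmits two signals and holds $r$ near zero.

**LEMMA 1:** Suppose that for all large integers $N$ a rational $N$-amplifier for $C$ can be computed in time polynomial in $\log N$. Then finding an $\varepsilon$-solution of (1) is PPAD-hard for $M=I-\Phi$, with $\Phi\Omega\subset\Omega$ and $\Phi$ of spectral radius at most $1/2$.

*Proof:* Let $F:[0,1]^2\to[0,1]^2$ be given by a circuit of rational constants, sums, maxima and multiplications by rational constants. Mehta [13, Theorem 14], building on [4], proved that finding a fixed point of $F$ is PPAD-hard.

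As in [7], it suffices to find a rational $\lambda$ with $\|F(\lambda)-\lambda\|_\infty\le2\varepsilon_0$, for a suitable $\varepsilon_0>0$ of polynomial length. Indeed, the choices made by the maximum gates at $\lambda$ define a polytope on which $F$ is affine. The least displacement on this polytope is the value of a linear program whose size is polynomial in that of the circuit. This value is therefore zero once it is at most $2\varepsilon_0$.

Let $\bar s=(1-(1-s)_+)_+$ denote truncation to $[0,1]$, applied componentwise to vectors. For $\sigma\in R^2$ and $i=1,2$, let $T_i(\sigma)$ be the truncation of

$$\tfrac12+\frac{F_i(\bar\sigma)-\bar\sigma_i}{2\varepsilon_0}.$$

Since $\max\{\alpha,\beta\}=\beta+(\alpha-\beta)_+$, the map $T$ is computed by a recurrence of polynomial size,

$$y_j=\Big(\sum_{k<j}a_{jk}y_k+b_j^T\sigma+c_j\Big)_+,\qquad j=1,\dots,m.$$

Here $T_1=y_{m-1}$ and $T_2=y_m$, and each of these two has the form $(1-y_k)_+$.

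Put $\eta=1/(8(m+1))$. Choose a rational $\kappa\in(0,1)$ of polynomial length such that $\kappa$ times any coefficient above is at most $\eta$ in absolute value. In the variables $z_j=\kappa^jy_j$ the recurrence becomes

$$z_j=G_j(z,\sigma)_+,\qquad j=1,\dots,m, \tag{8}$$

where all coefficients of the affine function $G_j$, including its constant term, lie in $[-\eta,\eta]$.

Take an $N$-amplifier with $N\ge16(m+1)\kappa^{-m}$. For $z=(z_0,\dots,z_m)$ and $X\in V$ define

$$\sigma_i=\langle g_i,X\rangle-\gamma_i,\quad t_1=\kappa^{1-m}z_{m-1},\quad t_2=\kappa^{-m}z_m,\quad \tilde r=\langle v,X\rangle-\gamma_0+\eta\sum_{j=1}^m z_j,$$

and consider the system

$$z_0=\tilde r_+,\qquad z_j=(G_j(z,\sigma)+\tilde r)_+\ \ (1\le j\le m),\qquad X=\Pi(a+z_0u_0+t_1u_1+t_2u_2). \tag{9}$$

It has the form $x=\Pi(\Phi x-q)$ with $x=(z,X)$. It is therefore problem (1) with $n=m+1$ and $M=I-\Phi$.

In each scalar row of $\Phi$ the coefficients of $z$ lie in $[0,2\eta]$. By (4), the contribution of $X\in C$ to that row lies in $[0,2\langle v,X\rangle]$. Since the $u_j$ belong to $C$, we have $\Phi\Omega\subset\Omega$. Let

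$$\ell(x)=\sum_{j=0}^m z_j+4(m+1)\langle v,X\rangle .$$

For $x\in\Omega$, the same bounds and (4) give

$$\ell(\Phi x)\le\tfrac14\sum z_j+2(m+1)\langle v,X\rangle+\frac{4(m+1)\kappa^{-m}}{N}\sum z_j\le\tfrac12\,\ell(x).$$

Moreover, $\|\Phi x\|$ is bounded on $\Omega$ by a multiple of $\ell(x)$. As $\Omega$ spans the space, the spectral radius of $\Phi$ is at most $1/2$. In particular $M$ is a K-transformation.

Now let $x$ be an $\varepsilon$-solution. Let $z\ge0$ be the orthant part of $\Pi(\Phi x-q)$, and define $X$ from $z$ by the last equation of (9). Then $\|(z,X)-x\|\le(1+\|\Phi\|)\varepsilon$. For a small enough $\varepsilon$ of polynomial length, the scalar equations of (9) therefore hold at $(z,X)$ with errors at most $1/(2N)$ inside the positive parts. Absorbing the first error in $\tilde r$, we obtain an $r$ with

$$|r-\tilde r|\le 1/N,\qquad z_0=r_+,\qquad z_j=(G_j(z,\sigma)+r+\omega_j)_+,\quad |\omega_j|\le1/N. \tag{10}$$

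For $j=m-1,m$ we have $G_j\le\kappa^j$, so $0\le t_i\le2+Nr_+$. Put $S=\sum_{j\ge1}z_j$ and $Q=1+|\sigma_1|+|\sigma_2|+r_+$. By (10), $z_j\le\eta S+Q$ for $j\ge1$, and summation gives $\eta S\le Q/7$. The left side of (6) is thus at most $Q/7+1/N\le Q/2$. Hence (7) holds.

Let $z^*$ be the exact solution of (8) for this $\sigma$, and let $\Delta=\max_{j\ge1}|z_j-z_j^*|$. From (7) and (10) we get $\Delta\le\Delta/8+2/N$. Consequently

$$|t_i-T_i(\sigma)|\le3\kappa^{-m}/N\le\tfrac14 .$$

If $F_i(\bar\sigma)-\bar\sigma_i\ge\varepsilon_0$, then $T_i(\sigma)=1$ and $t_i\ge3/4$. By (7), $\bar\sigma_i=1$, which contradicts $F_i\le1$. Likewise $F_i(\bar\sigma)-\bar\sigma_i\le-\varepsilon_0$ forces $\bar\sigma_i=0$ and contradicts $F_i\ge0$. Therefore $\|F(\bar\sigma)-\bar\sigma\|_\infty<\varepsilon_0$.

The map $F$ has a Lipschitz constant of polynomial length. After decreasing $\varepsilon$ accordingly, we obtain the required $\lambda$ by computing $\bar\sigma$ from $x$ instead of from $(z,X)$. □

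Two second-order cones suffice because a single $2\times2$ block can both control $r$ and carry a signal. The next lemma shows this. In the matrix $W$ below, if the first diagonal entry of $\Pi(W)$ is held at $1$, then a change of order $\delta^4$ in $W_{12}$ changes $\Pi(W)_{12}$ by an amount of order $\delta^2$.

In Lemmas 2 and 3 we put $\delta=N^{-2}$ and take $N$ large. Constants implied by $O$ are independent of $N$, $r$ and the $t$'s.

**LEMMA 2:** Fix $c>0$. Let $r\in R$, let $t,t'\in[0,\,2+Nr_+]$, and let $X=\Pi(W)\in S^2_+$, where

$$W=\begin{pmatrix}\delta^6t&2+\delta^4(1+t)\\ 2+\delta^4(1+t)&\delta r_++\delta^2t+\delta^3t'\end{pmatrix}. \tag{11}$$

Suppose that

$$|\delta^{-5}(X_{11}-1)-r|\le\tfrac34r_++c\big(1+\delta^{-2}|X_{12}-1|+\min\{t',\delta^{-9/2}\}\big). \tag{12}$$

Then for large $N$ we have $0<r=O(\delta)$ and $\delta^{-2}(X_{12}-1)=\sqrt{1+t}+O(\delta)$.

*Proof:* Suppose first that $\delta r\ge10$. The matrix multiplying $t$ in (11) is positive semidefinite, so

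$$W\succeq\begin{pmatrix}0&2+\delta^4\\2+\delta^4&10\end{pmatrix}\succeq-\tfrac12I .$$

The entries of $X-W$ are then at most $1/2$ in absolute value. Hence $X_{11}-1\le\delta^6t-1/2$ and $|X_{12}-1|\le2+\delta^4t$. Substitution in (12), with $t\le2+\delta^{-1/2}r$, gives

$$\tfrac14r+\tfrac12\delta^{-5}=O(\delta^{-9/2}+\delta^{1/2}r),$$

which is impossible.

Thus $r_+<10/\delta$ and $t,t'=O(\delta^{-3/2})$. It follows that $W_{11}\to0$, $W_{12}\to2$ and $W_{22}=O(1)$, so $\det W<0$. The matrix $X$ has rank one, and its range is spanned by an eigenvector $(1,\mu)$ of $W$ with $\mu>0$. The eigenvector equations read

$$X_{11}(1+\mu^2)=W_{11}+W_{12}\mu,\qquad W_{12}(\mu-1/\mu)=W_{22}-W_{11}.$$

Put $y=\mu-1$. The second equation shows that $y$ is nonnegative and bounded, and that

$$\delta r_++\delta^2t=O(y). \tag{13}$$

The first equation, together with $X_{12}=\mu X_{11}$, gives

$$(1+\mu^2)(X_{11}-1)=\delta^6t+\delta^4(1+t)\mu-y^2,\qquad X_{12}-1=\mu(X_{11}-1)+y. \tag{14}$$

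If $r\le0$, then $t,t'\le2$, and the second eigenvector equation yields $y\le(\frac12+O(\delta))\delta^2$. By (14), $\delta^4/3\le X_{11}-1=O(\delta^4)$ and $X_{12}-1=O(\delta^2)$. The left side of (12) is then at least $1/(3\delta)$, while the right side is bounded. Hence $r>0$.

By (13), $r=O(y/\delta)$ and $t'=O(1+\delta^{-3/2}y)$. So (12) and the second identity in (14) give

$$|X_{11}-1|=O(\delta^5+\delta^3y).$$

The first identity in (14), with (13), now gives $y^2=O(\delta^4+\delta^2y)$, whence $y=O(\delta^2)$. By (13), $r=O(\delta)$ and $t=O(1)$. Using (14) once more, we find $y^2=\delta^4(1+t)+O(\delta^5)$ and $X_{12}-1=y+O(\delta^5)$. □

**LEMMA 3:** The cones $S^2_+\times S^2_+$ and $S^3_+$ satisfy the hypothesis of Lemma 1.

*Proof:* Let $E_{ij}$ be the matrix units and $J_{ij}=E_{ij}+E_{ji}$. In both cases we take $\gamma_0=\delta^{-5}$, and we define $g_1$ and $\gamma_1$ by

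$$\sigma_1=10\delta^{-2}(X_{12}-1)-12 .$$

Since $10\sqrt{5/4}<12$ and $10\sqrt{7/4}>13$, the conclusion of Lemma 2 with $t=t_1$ gives the assertions of (7) about $r$ and $\sigma_1$.

(a) For $S^2_+\times S^2_+$, write the elements as $(X,X')$. With $p=(\delta^2,1)^T$ let

$$a=((2+\delta^4)J_{12},\,J_{12}),\quad u_0=(\delta E_{22},0),\quad u_1=(\delta^2pp^T,0),\quad u_2=(0,4E_{22}),$$

$$v=(\operatorname{diag}(\delta^{-5},1),\,10E_{11}),\qquad \sigma_2=4-10X'_{11}.$$

The products $\langle v,u_j\rangle$ are $\delta$, $\delta+\delta^2$ and $0$. Also $v\pm g_i\in C$, because $\delta^{-5}\ge25\delta^{-4}$. This proves (4).

A direct calculation gives

$$\Pi(J_{12}+sE_{22})_{11}=(s^2+4)^{-1/2}. \tag{15}$$

Thus $\sigma_2$ is bounded. It is at most $4-10/\sqrt5<0$ for $t_2\le1/4$, and at least $4-10/\sqrt{13}>1$ for $t_2\ge3/4$. The block $X$ is the projection of (11) with $t=t_1$ and $t'=0$. Since $X_{22}=O(1+\delta r_+)$, inequality (6) implies (12) with an absolute constant $c$. Lemma 2 completes this case.

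(b) For $S^3_+$, put $\theta=\delta^8$, $p=(\delta^2,1,0)^T$ and $p'=(0,1,\theta)^T$. Let

$$a=(2+\delta^4)J_{12}-E_{33},\quad u_0=\delta E_{22},\quad u_1=\delta^2pp^T,\quad u_2=\delta^3p'p'^T,$$

$$v=\operatorname{diag}(\delta^{-5},1,\delta^{-2}\theta^{-2}),\qquad \sigma_2=18\delta^{-3}\theta^{-1}X_{13}-2 .$$

The products $\langle v,u_j\rangle$ are $\delta$, $\delta+\delta^2$ and $\delta+\delta^3$. The matrices $v\pm g_i$ are positive semidefinite once $\delta\le1/81$. This proves (4).

Assume (6), and let $U$ be the matrix projected in (5). Then $X=\sum\lambda\xi\xi^T$, summed over the members $\xi$ of an orthonormal eigenbasis of $U$ whose eigenvalues $\lambda$ are positive. The third row of $U\xi=\lambda\xi$ and the inequality $U\succeq-3I+t_2u_2$ give

$$(1+\lambda)\xi_3=\delta^3\theta t_2\,p'^T\xi,\qquad \delta^3t_2(p'^T\xi)^2\le\lambda+3 .$$

Since $\lambda(\lambda+3)\le2(1+\lambda)^2$, it follows that

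$$X_{33}\le6\delta^3\theta^2t_2,\qquad \delta^{-3}\theta^{-1}X_{13}=t_2\sum\frac{\lambda}{1+\lambda}\,\xi_1\,p'^T\xi=O(t_2). \tag{16}$$

We next need a crude bound on $r$. As $U-a\in S^3_+$, we have $\|X-U\|\le\|a\|=O(1)$. Together with (16) this gives

$$X_{11}=O(1+\delta^6t_1),\qquad X_{22}+\delta^{-2}\theta^{-2}X_{33}=O(1+\delta^{1/2}r_+). \tag{17}$$

Hence $\langle v,X\rangle=O(\delta^{-5}+\delta^{1/2}r_+)$. By (4), $|\sigma_i|\le\langle v,X\rangle+|\gamma_i|$, so (6) implies $r_+/2\le2\langle v,X\rangle+O(\delta^{-2})$. We conclude that

$$r_+=O(\delta^{-5}),\qquad t_i=O(\delta^{-11/2}),\qquad X_{11}=O(1).$$

From $X_{13}^2\le X_{11}X_{33}$ and (16) we now obtain

$$|\sigma_2|=O(1+\min\{t_2,\delta^{-9/2}\}). \tag{18}$$

Furthermore, $U$ is within $O(\delta^5)$ of the block diagonal matrix $W\oplus(-1)$, where $W$ is (11) with $t=t_1$ and $t'=t_2$. So the leading $2\times2$ block of $X$ is $\Pi(W)+O(\delta^5)$. By (6), (17) and (18), $\Pi(W)$ satisfies (12) with an absolute constant $c$. Lemma 2 gives the assertions about $r$ and $\sigma_1$.

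Finally, $r=O(\delta)$ implies $t_i\le3$, so $U$ tends to $2J_{12}-E_{33}$ uniformly as $N\to\infty$. For large $N$ the sum in (16) has one term, with $\lambda\to2$ and $\xi\to\pm(1,1,0)^T/\sqrt2$. Therefore $\sigma_2=6t_2-2+o(1)$, which gives the rest of (7). □

*Proof of Theorem 1:* The rational map $X\mapsto(X_{11}+X_{22},\,X_{11}-X_{22},\,2X_{12})$ doubles inner products and takes $S^2_+$ onto the second-order cone in $R^3$. Padding with zeros embeds that cone in any second-order cone, and embeds $S^3_+$ in any matrix factor. These embeddings commute with projection, because they preserve the decomposition of a vector as a difference of two orthogonal members of the cone. They therefore carry the amplifiers of Lemma 3 to amplifiers for $C$, with $v$ and $g_i$ halved in the first case. Hardness follows from Lemma 1.

For membership in PPAD we use the fact that $e^{-tM}\Omega\subset\Omega$ for $t\ge0$ whenever $M$ is a Z-transformation [16]. For $w\in\Omega$ the number $\langle e^{-tM}w,w\rangle$ is thus nonnegative. It is at least $\|w\|^2/2$ for $t\le1/(3\|M\|)$. By stability $M^{-1}=\int_0^\infty e^{-tM}dt$, so

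$$\langle M^{-1}w,w\rangle\ge\|w\|^2/(6\|M\|)\qquad(w\in\Omega).$$

Choose an integer $B>6\|M\|(\|M^{-1}q\|+1)$ of polynomial length. Let $P$ be the projection on $\{w\in\Omega:\|w\|\le B\}$, which is $\Pi$ followed by radial retraction onto the ball. The map $w\mapsto P(w-M^{-1}(w-q))$ takes a cube containing the ball into itself. It has a Lipschitz constant of polynomial length and can be evaluated to any accuracy in polynomial time. Finding a rational $w$ whose image $\hat w$ satisfies $\|w-\hat w\|\le\varepsilon/(1+\|M^{-1}\|)$ is therefore in PPAD [14, 7].

Put $x=M^{-1}(w-q)$. Comparing the projection $\hat w$ with the point $0$ gives $\langle x+\hat w-w,\hat w\rangle\le0$. Hence $\langle M^{-1}\hat w,\hat w\rangle\le(\|M^{-1}q\|+1)\|\hat w\|$, and so $\|\hat w\|<B$. Thus $\hat w=\Pi(w-x)$. For a self-dual cone,

$$x-\Pi(x-w)=w-\Pi(w-x), \tag{19}$$

so $x$ is an $\varepsilon$-solution. □

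*Remark 1:* Mangasarian [12] also treats matrices whose inverses are Z-matrices. By (19), exchanging $x$ and $Mx+q$ preserves the residual. So the completeness assertion of Theorem 1, and Theorem 2 below, also hold when $M^{-1}$ is a K-transformation.

*Remark 2:* The reduction uses exponentially large entries and an exponentially small tolerance. We make no claim for data and tolerances written in unary. The use of one common sum to remove all negative coefficients in (9) is analogous to Berkowitz's removal of negations from circuits for slice functions [2].

We turn to the symmetric cones not covered by Theorem 1. Half-lines can be merged with the orthant, so the only new case is a single second-order cone

$$L=\{\xi=(\xi_0,\xi')\in R\times R^{d-1}:\lambda(\xi)\ge0\},\qquad \lambda(\xi)=\xi_0-\|\xi'\| .$$

Zhang and Yang [17] used a search over one multiplier for globally uniquely solvable problems on $L$ alone. Bisection over a family of linear programs was used for games of rank one in [1]. The method below combines these ideas and does not require uniqueness.

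**THEOREM 2:** Let $C=L$, with both $n$ and $d$ part of the input, and let $M$ be a K-transformation. Then an $\varepsilon$-solution of (1) can be found in polynomial time, by solving polynomially many linear programs (2) with K-matrices of order $n$.

*Proof:* We use the following result [10]. For a Z-transformation on a proper cone, three conditions are equivalent: it is positive stable; it has an inverse that preserves the cone; it maps some interior point into the interior. Inequalities in $R^d$ refer to the order defined by $L$. We put $e=(1,0,\dots,0)$ and write $\mathbf 1$ for the vector of ones in $R^n$.

Write $x=(z,\xi)$ and $Mx+q=(w,y)$, where

$$w=Az-B\xi+q_1,\qquad y=-Dz+E\xi+q_2 .$$

By the Z-property, $A$ is a Z-matrix, $E$ is a Z-transformation on $L$, $BL\subset R^n_+$ and $DR^n_+\subset L$. The point $(f_1,f_2)=M^{-1}(\mathbf 1,e)$ is interior to $\Omega$. For $s\ge0$ we have $(E+sI)f_2=e+Df_1+sf_2$. So $R_s=(E+sI)^{-1}$ exists, preserves $L$, and satisfies

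$$R_se\le f_2,\qquad R_sDf_1\le f_2 .$$

Every unit vector lies between $-\sqrt2e$ and $\sqrt2e$, and $-f\le g\le f$ implies $\|g\|\le\|f\|$. Thus $\|R_s\|\le\sqrt2\|f_2\|$.

For $s\ge0$ and $\rho\in R$ consider the auxiliary problem

$$z\ge0,\quad w\ge0,\quad z^Tw=0,\qquad y=\rho e-s\xi. \tag{20}$$

Its last equation gives $\xi=R_s(Dz-q_2+\rho e)$, and then

$$w=(A-BR_sD)z+q_1+BR_s(q_2-\rho e).$$

The matrix $A-BR_sD$ is a Z-matrix, and $(A-BR_sD)f_1\ge Af_1-Bf_2=\mathbf 1$. So it is a K-matrix. By [12, Theorem 3], problem (20) has a unique solution $x(s,\rho)$, obtained from one linear program (2), and its part $z$ is the least feasible point.

Suppose the constant term of this reduced problem changes by at most $\tau$ in each coordinate. Then $z+\tau f_1$ is feasible for the changed problem, and by symmetry the least point moves by at most $\tau f_1$. Hence the solution of (20) is Lipschitz in $q$, uniformly in $s$ and $\rho$.

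The solution vanishes when $q=0$ and $\rho=0$. Also, $x(s',\rho')$ solves (20) at $(s,\rho)$ when $q_2$ is replaced by $q_2+(\rho-\rho')e+(s'-s)\xi(s',\rho')$. We can therefore compute an $H\ge1$ of polynomial length with

$$\|x(s,\rho)\|\le H(1+|\rho|),\qquad \|x(s,\rho)-x(s',\rho')\|\le H\big(|\rho-\rho'|+|s-s'|\,\|\xi(s',\rho')\|\big). \tag{21}$$

We take $H$ so large that also $Ee\le He$, and $\|y\|\le H(1+\|\xi\|)$ at every solution of (20). The latter is possible because $z$ solves the complementarity problem with matrix $A$ and constant term $q_1-B\xi$, and $Af_1\ge\mathbf 1$.

As $\rho$ increases, the constant term of the reduced problem decreases, so $z$ increases. For $\rho'>\rho$ this gives

$$\xi(s,\rho')-\xi(s,\rho)\ge(\rho'-\rho)R_se\ge\frac{\rho'-\rho}{s+H}\,e .$$

Thus $\lambda(\xi(s,\rho))$ increases in $\rho$ at rate at least $1/(s+H)$. It has a unique zero $\rho(s)$, and $|\rho(s)|\le2H(s+H)$.

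Put $x(s)=x(s,\rho(s))$ and $S=2H(1+4/\varepsilon)$. By (21) and this rate of increase, $\rho(s)$ and $x(s)$ are bounded and Lipschitz on $[0,S]$, with constants polynomial in $H$ and $S$. For rational $s$, bisection in $\rho$ computes them to any accuracy with polynomially many linear programs. The same statements then hold for

$$h(s)=\rho(s)-2s\,\xi_0(s).$$

At $x(s)$ we have $\xi_0=\|\xi'\|$. The vector $y-h(s)e=s(\xi_0,-\xi')$ therefore belongs to $L$ and is orthogonal to $\xi$. Hence the residual of $x(s)$ is at most $|h(s)|$.

It remains to examine the endpoints. If $\xi(0,0)\in L$, then $x(0,0)$ solves (1) with $y=0$. Otherwise $h(0)=\rho(0)>0$. At $s=S$,

$$S\|\xi\|=\sqrt2\,\|y'\|\le\sqrt2H(1+\|\xi\|),$$

so $\|\xi\|\le\varepsilon/4$. If $h(S)\ge0$, then $y\in L$, and the residual of $x(S)$ is at most $2\|\xi\|\le\varepsilon/2$. In the remaining case $h(0)>0>h(S)$, and we bisect in $s$.

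Each value of $h$, including $h(S)$, is estimated to within $\varepsilon/8$. If the estimate is at most $\varepsilon/4$ in absolute value we stop, and otherwise its sign is correct. By the Lipschitz bound we stop after polynomially many steps. We then know an $s$ for which $x(s)$ has residual at most $\varepsilon/2$. A sufficiently close rational approximation of $x(s)$ is an $\varepsilon$-solution. □

On the orthant, program (2) requires only feasibility and the Z-property. With one second-order cone these two assumptions no longer suffice.

**THEOREM 3:** Let $C$ be the second-order cone in $R^3$. It is NP-hard to decide whether (1) has an exact solution, even when $M$ is a Z-transformation and a point $x\in\Omega$ with $Mx+q\in\Omega$ is given.

*Proof:* Identify $C$ with $S^2_+$. Let $a_1,\dots,a_k,b$ be the positive integers of a subset sum problem. Take $n=k+2$, put $\alpha=\sum_{i\le k}a_iz_i$, and define $Mx+q=(w,Y)$ by

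$$w_i=1-z_i\ \ (i\le k),\quad w_{k+1}=b-\alpha,\quad w_{k+2}=\tfrac25-X_{11},\quad Y=X-J_{12}-\frac{3\alpha}{2b}E_{22}.$$

Since $I-M$ preserves $\Omega$, $M$ is a Z-transformation. The point $z=0$, $X=\operatorname{diag}(2/5,5/2)$ is feasible.

At a solution, $z_1,\dots,z_k\in\{0,1\}$, $\alpha\le b$, and $X=\Pi(J_{12}+\frac{3\alpha}{2b}E_{22})$. By (15), $w_{k+2}\ge0$ is then equivalent to $\alpha\ge b$. Conversely, a zero-one vector with $\alpha=b$ gives a solution with this $X$ and $z_{k+1}=z_{k+2}=0$. □

Our last result shows that, with three copies, the cone need not be symmetric. The role played below by the angles between normals is familiar from the work of Isac and Németh on order-preserving projections [11].

**THEOREM 4:** Let $C_0$ be a fixed self-dual cone that is semialgebraic over the real algebraic numbers and is not isometric to an orthant. For $C=C_0\times C_0\times C_0$, finding an $\varepsilon$-solution of (1) for a K-transformation is PPAD-hard, with data in a fixed real number field depending on $C_0$.

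*Proof:* Call a boundary point of $C_0$ regular if it has a unique unit inner normal. The cone is the intersection of the half-spaces given by these normals [15, Theorem 18.8]. The normals belong to $C_0$, so their inner products are nonnegative. If distinct ones were always orthogonal, $C_0$, which contains no line, would be an orthant.

There are thus regular points $u,u'$ with distinct normals $\nu,\nu'$ such that $\langle\nu,\nu'\rangle>0$. Regularity of $u'$ gives $\langle\nu,u'\rangle>0$. Choose $\beta>0$ so that $b=u'-\beta\nu'$ is orthogonal to $\nu$, and define

$$f(t)=\langle\nu,\Pi(b+tu)\rangle,\qquad t\ge0 .$$

Since $\Pi(b)=u'$, we have $f(0)>0$. Since $b+tu$ is orthogonal to $\nu$, we have $0\le f(t)\le\operatorname{dist}(b,C_0-tu)$. The sets $C_0-tu$ increase with $t$, and the closure of their union is the half-space $\langle\nu,\cdot\rangle\ge0$, which contains $b$. So $f$ is bounded and tends to zero.

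Being Lipschitz and nonconstant, $f$ has a nonzero derivative at some $t^*>0$. For a small $\tau>0$ and $k=8/(\tau f'(t^*))$, the function

$$k\big(f(t^*+\tau t)-f(t^*)\big)-3$$

is within $1$ of $8t-3$ for $t\in[0,3]$. Choose $\lambda>0$ such that $f\le f(0)/4$ on $[\lambda,\infty)$, and let $\Lambda$ be a large constant. Put

$$a=(b,\,b+t^*u,\,b+t^*u),\quad u_0=(\lambda Nu,0,0),\quad u_1=(0,\tau u,0),\quad u_2=(0,0,\tau u),$$

$$v=(\Lambda\nu,|k|\nu,|k|\nu),\quad g_1=(0,k\nu,0),\quad g_2=(0,0,k\nu),$$

with $\gamma_0=\Lambda f(0)/2$ and $\gamma_1=\gamma_2=kf(t^*)+3$.

Then (4) holds with $\langle v,u_j\rangle=0$. Inequality (6) implies

$$\big|\Lambda\big(f(\lambda Nr_+)-f(0)/2\big)-r\big|\le r_+/2+c,$$

where $c$ does not depend on $\Lambda$ or $N$. If $\Lambda f(0)/4>c$, this excludes both $r\le0$ and $r\ge1/N$. Hence $t_i\le3$, and (7) follows from the choice of $\tau$ and $k$.

We thus have fixed data that form an $N$-amplifier for every $N\ge1$, once one vector is multiplied by $N$. The existence of such data is a first-order statement, so by Tarski's transfer principle they can be chosen real algebraic. The proof of Lemma 1 applies unchanged over the number field that they generate. □
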